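# A Penalty Method for Subanalytic Complementarity Constraints without Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the penalty framework of Hu and Ralph (Ref. 1) for mathematical programs with complementarity constraints (MPCC), feasible limits of second order points are M-stationary under a linear independence constraint qualification. We construct an explicit $C^2$ penalty function in this framework with the following property. If the data are $C^2$ and the constraint functions are subanalytic (for instance, analytic), then these limits are asymptotically M-stationary with no constraint qualification. They are M-stationary under local error bounds, hence for affine constraints and under MPCC-MFCQ. More generally, the Morse index of the iterates bounds the number of pairs at which M-stationarity fails. No subanalytic penalty function in the framework has this property, and no penalty function in it has the property for all $C^\infty$ constraints.

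**Key Words.** Complementarity constraints, penalty methods, M-stationarity, Morse index, subanalytic sets.

## 1 Introduction

A penalty is one of the simplest ways to hand an MPCC to a nonlinear programming solver. The theory that explains why this works relies on linear independence of the active gradients, which fails when the model has redundant or degenerate constraints. We show that, for subanalytic constraints, a suitable penalty function makes this assumption unnecessary.

The problem is

$$\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad G(z)\ge0,\quad H(z)\ge0,\quad G(z)^TH(z)=0. \tag{1}$$

All functions are $C^2$ on $\mathbb R^n$, and $G,H$ take values in $\mathbb R^m$. Let $\mathcal F^0$ be the set obtained by omitting the last constraint. Hu and Ralph (Ref. 1) study

$$\min_{z\in\mathcal F^0}\ f(z)+\rho\,\psi(G(z),H(z)),\qquad \rho\uparrow\infty, \tag{2}$$

for a class of $C^2$ functions $\psi$. Their Theorem 2.1 concerns a feasible limit of stationary points of (2) at which the linear independence constraint qualification (MPCC-LICQ) holds. The limit is C-stationary. It is M-stationary if the iterates satisfy a weak second order necessary condition (WSONC), and strongly stationary if upper level strict complementarity (ULSC) holds too. The second order argument goes back to Fukushima and Pang (Ref. 2) and Scholtes (Ref. 3).

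Later second order results of this kind also assume MPCC-LICQ. These include the results for the elastic mode (Ref. 4), for an augmented Lagrangian method with unbounded multipliers (Ref. 5), and for a gap penalty (Ref. 6). Without constraint qualifications, several smooth methods reach asymptotically C-stationary points (Ref. 7). The recent method of Ref. 8 reaches asymptotically M-stationary points under an additional condition on its iterates.

M-stationarity under weak constraint qualifications is available for methods whose subproblems retain the corner of the complementarity set (Refs. 9–11). Stronger conclusions are available for methods that search its branches (Refs. 12–13). Our subject is the smooth problem (2), with one fixed function $\psi$ and the fixed feasible set $\mathcal F^0$.

Our main result, Theorem 2.1, applies to the function (6) below, any $C^2$ objective, and $C^2$ subanalytic constraint functions. It removes MPCC-LICQ, and it replaces WSONC by an arbitrary bound $s$ on the Morse index of the iterates. A feasible limit point is then asymptotically M-stationary except for at most $s$ pairs. Under local error bounds, the same holds with true multipliers. As in Ref. 1, the subproblems are solved exactly and feasibility of the limit is assumed. We make no claim about numerical efficiency.

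Section 1.1 defines the stationarity concepts, and Section 1.2 introduces the penalty function. Section 2 contains the main theorem, followed by a weaker bound for $C^2$ constraints under MPCC-MFCQ. Section 3.1 supplies the multiplier estimate. Section 3.2 shows that the subanalyticity assumption cannot be dropped and that a nonsubanalytic penalty is unavoidable.

### 1.1 Stationarity Conditions

Let $\bar z$ be feasible for (1), with active index sets $I_g,I_G,I_H$. For $\zeta=(\lambda,\mu,\gamma,\nu)$, put

$$L(z;\zeta)=f(z)+\lambda^Tg(z)+\mu^Th(z)-\gamma^TG(z)-\nu^TH(z).$$

For an integer $s\ge0$, let $\mathcal M_s$ be the closed cone of all $\zeta$ such that:

- $\lambda\ge0$, and $\lambda,\gamma,\nu$ vanish outside $I_g,I_G,I_H$, respectively;
- $\gamma_i\nu_i\ge0$ for all $i$;
- at most $s$ indices $i$ have both $\gamma_i<0$ and $\nu_i<0$.

The number of such indices is known as the biactive index; see Ref. 14.

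We call $\bar z$ **M$_s$-stationary** if $\nabla_zL(\bar z;\zeta)=0$ for some $\zeta\in\mathcal M_s$. We call it **AM$_s$-stationary** if $\nabla_zL(z^k;\zeta^k)\to0$ for some $z^k\to\bar z$ and $\zeta^k\in\mathcal M_s$. The case $s=m$ gives C-stationarity (Ref. 15). The case $s=0$ gives M-stationarity and its asymptotic form, AM-stationarity (Refs. 7, 10).

An M-multiplier satisfies ULSC if $\gamma_i\nu_i\ne0$ on $I_G\cap I_H$. It then has $\gamma_i,\nu_i\ge0$ on that set. This last property is strong stationarity, called B-stationarity in Ref. 1.

The **active family** consists of the gradients at $\bar z$ of all components of $h$ and the active components of $g,G,H$. Its **corank** is the number of its members minus its rank. MPCC-LICQ means corank zero. MPCC-MFCQ means that no nontrivial linear combination of the family with nonnegative coefficients on the $\nabla g_j$ vanishes.

The point $\bar z$ is **AM-regular** if every limit of vectors $\nabla_z(L-f)(z^k;\zeta^k)$, with $z^k\to\bar z$ and $\zeta^k\in\mathcal M_0$, equals $\nabla_z(L-f)(\bar z;\zeta)$ for some $\zeta\in\mathcal M_0$. This condition turns AM-stationarity into M-stationarity. It is implied by the MPCC versions of MFCQ and of the usual constant rank conditions (Refs. 7–8, 10).

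Finally, let $\operatorname{res}(z)$ be the $\ell_1$ violation of the constraints of $\mathcal F^0$. For $I\subset I_G$ and $I'\subset I_H$, let $\mathcal F_{I,I'}$ be the subset of $\mathcal F^0$ on which $G_i=0$ for $i\in I$ and $H_i=0$ for $i\in I'$. We say that **local error bounds** hold at $\bar z$ if, for some $\kappa$, all such $I,I'$, and all $z$ near $\bar z$,

$$\operatorname{dist}(z,\mathcal F_{I,I'})\le\kappa\Big(\operatorname{res}(z)+\sum_{i\in I}|G_i(z)|+\sum_{i\in I'}|H_i(z)|\Big). \tag{3}$$

They hold for affine constraints by Hoffman's bound (Ref. 16), and under MPCC-MFCQ by Robinson's (Ref. 17).

### 1.2 Penalty Functions

We consider sums $\psi(x,y)=\sum_i\varphi_i(x_i,y_i)$.

**1.2.1. Earlier Choices.** The two examples in Ref. 1 are the standard penalty $\varphi(x,y)=xy$ and the cubed Fischer–Burmeister function $(x+y-\sqrt{x^2+y^2})^3$. Both are semialgebraic.

**1.2.2. A Penalty with Irrational Exponents.** For $\beta\in(3/4,1)$ and $x,y>0$, put

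$$a(x)=x^{-2}+x^{-2\beta},\qquad b(y)=y^{-2},\qquad \Lambda=\log\big(e^{a(x)}+e^{b(y)}\big). \tag{4}$$

Thus $\Lambda$ is the classical exponential smoothing of $\max\{a,b\}$; see Ref. 18. Define

$$\varphi_\beta(x,y)=\Lambda^{-3}\ \text{ if }x,y>0,\qquad \varphi_\beta(x,y)=0\ \text{ otherwise}. \tag{5}$$

Our penalty function is

$$\psi(x,y)=\sum_{i=1}^m\varphi_{\beta_i}(x_i,y_i), \tag{6}$$

where $\beta_1,\dots,\beta_m\in(3/4,1)$ are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, one may take $\beta_i=\exp(-1/(4\sqrt{n_i}))$, where $n_i$ is the $i$th prime.

A pair can violate M-stationarity only if both partial derivatives of its penalty term remain significant. For (5), this confines the iterates to a thin strip around the curve $y^{-2}-x^{-2}=x^{-2\beta}$, across which the penalty is strongly concave. Subanalytic constraints cannot hold the iterates in this strip, because the curve has an irrational exponent.

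## 2 The Penalty Method for Degenerate MPCC

Let $z$ be stationary for (2), with Karush–Kuhn–Tucker (KKT) multipliers $(\lambda,\mu,\xi,\eta)$ and Lagrangian

$$L_\rho=f+\rho\,\psi(G,H)+\lambda^Tg+\mu^Th-\xi^TG-\eta^TH.$$

The **critical subspace** is the common null space of the gradients of the constraints of (2) that are active at $z$, including $h$. The (Morse) **index** is the largest dimension of a subspace of it on which $\nabla^2L_\rho(z)$ is negative definite. WSONC says that the index is zero. A bound on the index is required only for one choice of multipliers.

The standard penalty needs MPCC-LICQ even for linear data.

**Example 2.1** Consider

$$\min\ -x-y+t\quad\text{s.t.}\quad \pm(x-y)/2\le t,\quad x\ge0,\quad y\ge0,\quad xy=0.$$

With the standard penalty, $(1/\rho,1/\rho,0)$ is a strict local minimizer of (2) satisfying WSONC. The limit is the origin, where MPCC-MFCQ holds and the corank is one. Every multiplier there has $(\gamma,\nu)=(-1+\sigma/2,-1-\sigma/2)$ with $|\sigma|\le1$. So the limit is not M-stationary.

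Read for a single pair, the conditions of Ref. 1 on a $C^2$ function $\varphi$ are as follows. Subscripts denote partial derivatives.

**Condition A.** $\varphi=0$ on the two nonnegative half-axes, and $\varphi>0$ for $x,y>0$.

**Condition B.** $\varphi_x>0$ and $\varphi_y>0$ for $x,y>0$.

**Condition C.** The following hold along sequences with $x,y>0$.

(a) If $(x,y)\to(\bar x,0)$ with $\bar x>0$, then $\varphi_x/\varphi_y\to0$. The same holds with $x$ and $y$ exchanged.

(b) If $(x,y)\to0$ and $\varphi_x/\varphi_y$ has a finite positive limit, then $v^T\nabla^2\varphi\,v/\varphi_x^3\to-\infty$ for $v=(\varphi_x,-\sigma\varphi_y)$ and some $\sigma>0$.

In Proposition 2.1 we add one requirement, which controls the curvature of strictly complementary pairs. Both functions of Section 1.2.1 satisfy it.

**Condition C′.** In the situation of C(a), $\varphi_{xx}/\varphi_y$ is bounded above, and likewise with $x$ and $y$ exchanged.

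**Example 2.2** We check that $\varphi=\varphi_\beta$ is $C^2$ and satisfies all these conditions. Put $\pi=e^{a-\Lambda}$, so that $1-\pi=e^{b-\Lambda}$. Then

$$\max\{a,b\}\le\Lambda\le\pi a+(1-\pi)b+\log2. \tag{7}$$

Also $0<-a_x\le2a^{3/2}$ and $0<a_{xx}\le6a^2$, and the same bounds hold for $b$. Hence

$$0<\varphi_x=3\Lambda^{-4}\pi|a_x|\le6\varphi\Lambda^{1/2}\pi,\qquad 0<\varphi_y=3\Lambda^{-4}(1-\pi)|b_y|\le6\varphi\Lambda^{1/2}(1-\pi). \tag{8}$$

Along a curve in the open quadrant, $\Lambda'=\pi a'+(1-\pi)b'$, $\varphi'/\varphi=-3\Lambda'/\Lambda$, and

$$\frac{\varphi''}{\varphi}=12\Big(\frac{\Lambda'}{\Lambda}\Big)^2-\frac3\Lambda\big(\pi a''+(1-\pi)b''\big)-\frac3\Lambda\,\pi(1-\pi)(a'-b')^2. \tag{9}$$

It follows that $\nabla\varphi=O(\Lambda^{-5/2})$ and $\nabla^2\varphi=O(\Lambda^{-1})$. Since $\Lambda\to\infty$ at the boundary of the quadrant, the extension by zero is $C^2$, and its gradient vanishes on the axes.

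Conditions A, B and C(a) follow from (5) and (8). Near $(\bar x,0)$, (9) gives $\varphi_{xx}\le C\varphi$, while $\varphi_y/\varphi\to\infty$. The other axis is treated in the same way, so C′ holds.

In the situation of C(b), $|a_x|\sim2a^{3/2}$ and $|b_y|=2b^{3/2}$. Thus $(a-b)+\frac32(\log a-\log b)$ is bounded. Its two terms have the same sign, so $a-b$ is bounded. Therefore $\pi$ and $1-\pi$ stay away from zero, and $\varphi_x,\varphi_y$ are of exact order $\Lambda^{-5/2}$. Along $v=(\varphi_x,-\varphi_y)$, the derivatives $a'$ and $b'$ have opposite signs and exact order $\Lambda^{-1}$. Now (9) gives $v^T\nabla^2\varphi\,v\le-c\Lambda^{-6}$ for some $c>0$ and large $\Lambda$. Since $\varphi_x^3$ has order $\Lambda^{-15/2}$, C(b) holds with $\sigma=1$.

Throughout, *subanalytic* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$ (Ref. 19). A function is *subanalytic near* $\bar z$ if its restriction to a closed ball about $\bar z$ is subanalytic. Real analytic and semialgebraic functions have this property.

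**Theorem 2.1** Let $\psi$ be given by (6). For $\rho=\rho^k\uparrow\infty$, let $z^k$ be a stationary point of (2) with index at most $s$. Let $\bar z$ be a limit point of $\{z^k\}$ that is feasible for (1), and assume that $g,h,G,H$ are subanalytic near $\bar z$. Then:

(i) $\bar z$ is AM$_s$-stationary;

(ii) if the local error bounds (3) hold at $\bar z$, then $\bar z$ is M$_s$-stationary;

(iii) if WSONC holds at each $z^k$, and $\bar z$ either satisfies (3) or is AM-regular, then $\bar z$ is M-stationary. It is strongly stationary if, in addition, its M-multipliers satisfy ULSC.

If the stationary points $z^k$ are local minimizers of (2), then all the conclusions hold with $s=0$, whether or not WSONC holds.

The proof replaces linear independence by a geometric lemma. We use the following facts about subanalytic sets.

- **(S1)** The class is closed under first order definitions. It contains rational powers and the restriction of $\exp$ to $[-1,1]$. A subanalytic family of nonempty sets has a subanalytic selection (Ref. 19).
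- **(S2)** The boundary of a subanalytic subset of $\mathbb R^d$ has empty interior. A subanalytic set with empty interior has a closure of dimension less than $d$. A subanalytic function is $C^2$ near every point of its domain outside a subanalytic set with empty interior (Ref. 19).
- **(S3)** A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension. An analytic function that vanishes identically on no component of a manifold becomes locally a monomial times a nonvanishing function, after composition with a proper analytic surjection from a manifold of the same dimension (Ref. 20, Theorem 0.1 and Corollary 4.9).

Call a sequence of maps $F_k$, defined near $0\in\mathbb R^d$, **flat** if

$$F_k(\tau)=F_k(0)+A_k\tau+B_k(\tau)+o(|\tau|^2)\quad\text{as }\tau\to0,$$

where the linear maps $A_k$ and the quadratic maps $B_k$ tend to zero as $k\to\infty$. Such expansions obey the chain rule under composition with $C^2$ maps.

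**Lemma 2.1** Let $X\subset\mathbb R^n$ be bounded and subanalytic, let $u_1,\dots,u_N:X\to(0,\infty)$ be subanalytic, and let $z^k\in X$. After passing to a subsequence, there exist $d\ge0$, linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^d$ with rational coefficients, points $t^k\in\mathbb R^d$, and maps $z_k(\cdot)$ from neighborhoods of $0\in\mathbb R^d$ into $X$, with $z_k(0)=z^k$, such that:

(a) $\log u_j(z^k)-\ell_j(t^k)$ is bounded, and $\ell_j=0$ if $\log u_j(z^k)$ is bounded;

(b) the sequences of maps $z_k(\tau)$ and $\log u_j(z_k(\tau))-\ell_j(\tau)$ are flat.

Step 1 of the proof expresses the known rationality of logarithmic limit sets; compare Alessandrini (Ref. 21).

**Proof.** Logarithms and exponentials of vectors are taken componentwise. Call a sequence $t^k\in\mathbb R^d$ *free* if $|v^Tt^k|\to\infty$ for every nonzero $v\in\mathbb Z^d$. In Steps 1–3, $d\ge1$ and $t^k$ is free.

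*Step 1. If $\Sigma\subset(0,\infty)^d$ is subanalytic with empty interior, then $\operatorname{dist}(t^k,\log\Sigma)\to\infty$.*

After splitting $\Sigma$ and inverting coordinates, we may assume $\Sigma\subset(0,1]^d$. Apply the first part of (S3) to its closure. Discard the components on which the product of the $d$ coordinates vanishes identically, and apply the second part of (S3) to this product.

Each factor is then locally a monomial times a nonvanishing function. By compactness, $\Sigma$ is covered by the images of finitely many charts, of dimension less than $d$, on which these nonvanishing functions are bounded and bounded away from zero. On each chart the $d$ exponent vectors satisfy a nontrivial integer relation $v$. Hence $v^T\log u$ is bounded on the corresponding part of $\Sigma$. Freeness gives the claim.

Applying this to the boundary in $(0,\infty)^d$ of a subanalytic set $E$, and using connectedness of balls, we obtain:

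$(*)$ If $e^{t^k}\in E$ along a subsequence, then for each $R$, the set $\log E$ contains the ball of radius $R$ about $t^k$ for all large $k$ in that subsequence.

*Step 2. If $F$ is a bounded subanalytic function whose domain contains the points $e^{t^k}$, then $\tau\mapsto F(e^{t^k+\tau})$ is flat.*

By (S2) and Step 1, $F$ is $C^2$ near $e^{t^k}$ for large $k$. The derivative of $F(e^t)$ with respect to $t_j$ is the subanalytic function $F_j(u)=u_j\partial_jF(u)$, evaluated at $u=e^t$.

Suppose that $F_j(e^{t^k})\ge\varepsilon>0$ along a subsequence. By $(*)$, this inequality holds on arbitrarily large balls in the variable $t$, which contradicts the boundedness of $F$. The case $F_j(e^{t^k})\le-\varepsilon$ is the same. So the first derivatives tend to zero. Applying this conclusion to $F_j$, restricted to the set where $|F_j|\le1$, shows that the second derivatives tend to zero too.

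*Step 3. Let $Z\subset(0,\infty)^d\times\mathbb R^e$ be subanalytic, with bounded projection on $\mathbb R^e$, and let $(e^{t^k},w^k)\in Z$. Then there is a flat sequence $w_k(\cdot)$ with $w_k(0)=w^k$ and $(e^{t^k+\tau},w_k(\tau))\in Z$.*

Write $Z_u$ for the fiber over $u$. Call $(u,w)\in Z$ *$\varepsilon$-good* if there are a linear map $A$ and a quadratic map $B$, of norm at most $\varepsilon$, such that

$$\operatorname{dist}\big(w+A\tau+B(\tau),\,Z_{ue^\tau}\big)=o(|\tau|^2).$$

Here $ue^\tau$ is the componentwise product. By (S1), the set $Z'$ of points of $Z$ that are not $\varepsilon$-good is subanalytic.

Suppose that $Z'$ contains $(e^{t^k},w^k)$ for infinitely many $k$. Take a subanalytic selection $F$ of the nonempty fibers of $Z'$. It is bounded, so Step 2 shows that $(e^{t^k},F(e^{t^k}))$ is $\varepsilon$-good for large such $k$. This contradicts the choice of $F$.

Therefore $(e^{t^k},w^k)$ is $\varepsilon_k$-good for some $\varepsilon_k\to0$. For small $\tau\neq0$, choose $w_k(\tau)$ in the fiber so as to attain the displayed distance within $|\tau|^3$.

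*Step 4. Conclusion.*

By a diagonal argument, we may assume that for each $v\in\mathbb Q^N$, the sequence $|v^T\log u(z^k)|$ is either bounded or tends to infinity. The vectors of the first kind form a subspace $Q$. Choose a set $S$ of $d$ indices whose unit vectors give a basis of $\mathbb Q^N/Q$.

Then $t^k=\log u_S(z^k)$ is free. Expressing the $j$th unit vector in this basis defines $\ell_j$ and gives (a). If $d=0$, there is nothing more to prove.

Otherwise, the functions

$$c_j(z)=u_j(z)\exp\big(-\ell_j(\log u_S(z))\big)$$

are products of rational powers of the $u_i$, so they are subanalytic. By (a), $c_j(z^k)\in[1/R,R]$ for some $R$. Apply Step 3 to

$$Z=\{(u_S(z),z,c(z)):\ z\in X,\ c(z)\in[1/R,R]^N\}.$$

This gives maps $z_k(\tau)$ for which $z_k(\tau)$ and $\log c_j(z_k(\tau))$ are flat. Since $\log u_j(z_k(\tau))=\log c_j(z_k(\tau))+\ell_j(t^k+\tau)$, (b) follows. $\square$

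**Proof of Theorem 2.1.** We pass to subsequences freely. Assume that $z^k\to\bar z$, that the same constraints of (2) are active at every $z^k$, and that all $z^k$ lie in a closed ball $U$ on which $g,h,G,H$ are subanalytic. Put

$$P=\{i:G_i(z^k)>0,\ H_i(z^k)>0\},\qquad p_i^k=\rho^k(\varphi_{\beta_i})_x,\qquad q_i^k=\rho^k(\varphi_{\beta_i})_y,$$

with the derivatives evaluated at $(G_i(z^k),H_i(z^k))$. For $i\notin P$, we have $p_i^k=q_i^k=0$.

For $i\in P$, write $a_i,b_i,\Lambda_i,\pi_i,\varphi_i$ for the quantities in (4), (5) and (7) belonging to the $i$th pair. They are evaluated at $z^k$ unless they are being differentiated. Feasibility of $\bar z$ gives $\Lambda_i\to\infty$. If $P$ is empty, put $J=\emptyset$ and go to Step 6.

*Step 1. Variations that preserve the active constraints.*

Put $D_i=H_i^{-2}-G_i^{-2}$. Let $J'\subset P$ be any set such that $D_i(z^k)>0$ for $i\in J'$ and all $k$. Let $X$ be the set of $z\in U$ at which

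- every constraint active at $z^k$, including $h$, vanishes;
- $G_i,H_i>0$ for $i\in P$;
- $D_i>0$ for $i\in J'$.

Apply Lemma 2.1 to $X$ and the functions $G_i,H_i$ $(i\in P)$ and $D_i$ $(i\in J')$. For $\tau\in\mathbb R^d$, primes denote derivatives at $\theta=0$ along $\theta\mapsto z_k(\theta\tau)$, in the sense of second order expansions. Let $A_k$ be the linear part of $z_k(\cdot)$.

The active constraints vanish on $X$, so $A_k\tau$ lies in the critical subspace. Also $L_{\rho^k}=f+\rho^k\sum_{i\in P}\varphi_i$ on $X$. Since $\nabla L_{\rho^k}(z^k)=0$,

$$f'+\rho^k\sum_{i\in P}\varphi_i'=0, \tag{10}$$

$$f''+\rho^k\sum_{i\in P}\varphi_i''=(A_k\tau)^T\nabla^2L_{\rho^k}(z^k)A_k\tau. \tag{11}$$

Flatness gives $f'=o(1)|\tau|$ and $f''=o(1)|\tau|^2$. Here and below, $o(1)$ refers to $k\to\infty$ and is uniform in $\tau$. No bound on the multipliers has been used.

*Step 2. The penalty term tends to zero.*

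Take $J'=\emptyset$. If one of the functions $u_j\in\{G_i,H_i:i\in P\}$ vanishes at $\bar z$, then $\ell_j(t^k)\to-\infty$. Otherwise $\ell_j=0$. So we can fix $\tau=t^{k_0}$ with $\ell_j(\tau)\le-2$ for all functions of the first kind.

If $G_i(\bar z)=0$, then $(\log G_i)'\le-1$ for large $k$, and

$$a_i'=-\big(2G_i^{-2}+2\beta_iG_i^{-2\beta_i}\big)(\log G_i)'\ge a_i.$$

If $G_i(\bar z)>0$, then $a_i$ is bounded and $a_i'\to0$. In both cases $a_i'\ge a_i-C$. In the same way $b_i'\ge b_i-C$.

By (7), $\Lambda_i'\ge\Lambda_i-C-\log2\ge\Lambda_i/3$ for large $k$, so $\varphi_i'\le-\varphi_i$. Now (10) yields

$$0\le\rho^k\sum_{i\in P}\varphi_i\le f'\to0. \tag{12}$$

*Step 3. Location of the pairs with two significant derivatives.*

If $i\in P$ and $G_i(\bar z)>0$, then $\pi_i=O(e^{-\Lambda_i})$. Hence (8) and (12) give the first of the following statements, and the second is analogous:

$$p_i^k\to0\ \text{ for }i\notin I_G,\qquad q_i^k\to0\ \text{ for }i\notin I_H. \tag{13}$$

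We may assume that there are $\varepsilon>0$ and $J\subset P$ such that $\min\{p_i^k,q_i^k\}\ge\varepsilon$ for $i\in J$, and $\min\{p_i^k,q_i^k\}\to0$ for $i\notin J$. By (13), $J\subset I_G\cap I_H$. We shall prove that $|J|\le s$, and may assume $J\neq\emptyset$.

For $i\in J$, (8) gives

$$\varepsilon\le6\rho^k\varphi_i\Lambda_i^{1/2}\min\{\pi_i,1-\pi_i\}\le12\rho^k\varphi_i\Lambda_i^{1/2}\pi_i(1-\pi_i). \tag{14}$$

Since $\min\{\pi_i,1-\pi_i\}\le e^{-|a_i-b_i|}$, (12) and (14) imply $|a_i-b_i|\le\frac12\log\Lambda_i$ for large $k$. By (7), $a_i/\Lambda_i\to1$. Using the identity $a_i-b_i=G_i^{-2\beta_i}-D_i$, we obtain at $z^k$

$$G_i^{-2}/\Lambda_i\to1,\qquad D_i/G_i^{-2\beta_i}\to1\qquad(i\in J). \tag{15}$$

In particular, $D_i(z^k)>0$ for large $k$.

*Step 4. Independence.*

Repeat Step 1 with $J'=J$. For $i\in J$, denote the rational forms belonging to $G_i$ and $D_i$ by $\ell_i$ and $\tilde\ell_i$, and put

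$$\omega_i=\tilde\ell_i+2\beta_i\ell_i.$$

We claim that the forms $\omega_i$, $i\in J$, are linearly independent.

By (15) and Lemma 2.1(a), $\omega_i(t^k)$ is bounded, whereas $\ell_i(t^k)\to-\infty$. So $t^k$ stays within a bounded distance of $\bigcap_{i\in J}\ker\omega_i$. Projecting onto this subspace for large $k$ gives a point $\hat t$ with $\omega_i(\hat t)=0$ and $\ell_i(\hat t)\ne0$ for all $i\in J$.

The rational map

$$\Theta(t)=\big(-\tilde\ell_i(t)/(2\ell_i(t))\big)_{i\in J}$$

has rational coefficients, and $\Theta(\hat t)=(\beta_i)_{i\in J}$. By the Tarski–Seidenberg theorem, its set of critical values is semialgebraic over $\mathbb Q$. By Sard's theorem, this set has empty interior. It therefore lies in the zero set of a nonzero polynomial with rational coefficients.

The $\beta_i$ are algebraically independent, so $d\Theta(\hat t)$ is surjective. Its $i$th component is $-\omega_i/(2\ell_i(\hat t))$, which proves the claim.

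*Step 5. Negative curvature.*

For $i\in P$, Lemma 2.1(b) shows that the first and second derivatives of $\log G_i$ and $\log H_i$ are $O(|\tau|)$ and $O(|\tau|^2)$, uniformly in $k$. Thus

$$|a_i'|+|b_i'|\le C\Lambda_i|\tau|,\qquad |a_i''|+|b_i''|\le C\Lambda_i|\tau|^2.$$

Consequently (9) gives

$$\rho^k\varphi_i''\le C\rho^k\varphi_i|\tau|^2-3\rho^k\varphi_i\Lambda_i^{-1}\pi_i(1-\pi_i)(a_i'-b_i')^2. \tag{16}$$

For $i\in J$, we have by (15)

$$a_i'-b_i'=-2\beta_iG_i^{-2\beta_i}(\log G_i)'-D_i(\log D_i)'=-G_i^{-2\beta_i}\big(\omega_i(\tau)+o(1)|\tau|\big).$$

By (14) and (15),

$$3\rho^k\varphi_i\Lambda_i^{-1}\pi_i(1-\pi_i)\,G_i^{-4\beta_i}\ge\tfrac{\varepsilon}{4}(1+o(1))\,\Lambda_i^{2\beta_i-3/2}.$$

This tends to infinity because $\beta_i>3/4$. Combining (12) and (16), we find for large $k$

$$f''+\rho^k\sum_{i\in P}\varphi_i''\le o(1)|\tau|^2-\sum_{i\in J}\omega_i(\tau)^2. \tag{17}$$

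By Step 4, there is a fixed subspace $W$ of dimension $|J|$ on which $\sum_{i\in J}\omega_i^2$ is positive definite. For large $k$, the form (11) is then negative definite on $W$. Hence $A_k$ is injective on $W$, and the index of $z^k$ is at least $|J|$. So $|J|\le s$.

If $z^k$ is a local minimizer, note that $z_k(\theta\tau)\in\mathcal F^0$ for small $\theta$, since the inactive constraints remain inactive. The left side of (17) is then nonnegative, and so $J=\emptyset$.

*Step 6. Multipliers.*

Take any KKT multipliers at $z^k$, and set $\gamma^k=\xi^k-p^k$ and $\nu^k=\eta^k-q^k$. Then $\nabla_zL(z^k;\lambda^k,\mu^k,\gamma^k,\nu^k)=0$. For $i\notin P$, we have $\gamma_i^k,\nu_i^k\ge0$. For $i\in P$, we have $(\gamma_i^k,\nu_i^k)=-(p_i^k,q_i^k)$.

For each $i\in P\setminus J$, replace one of these two numbers by zero. Choose $\gamma_i^k$ if $i\notin I_G$, $\nu_i^k$ if $i\notin I_H$, and otherwise the one of smaller modulus. By (13) and the definition of $J$, these changes tend to zero. For large $k$, the modified vector $\zeta^k$ belongs to $\mathcal M_{|J|}\subset\mathcal M_s$, and $\nabla_zL(z^k;\zeta^k)\to0$. This proves (i).

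Under (3), Lemma 3.1 below shows that $p^k,q^k$ are bounded and that the KKT multipliers in this step can be chosen bounded. Any limit point of $\zeta^k$ then proves (ii). Part (iii) follows from (i) and (ii) with $s=0$, and from the definitions. $\square$

For $s=0$, a single irrational $\beta\in(3/4,1)$ can serve for all pairs. Indeed, it is enough to carry out Steps 4 and 5 for one index $i\in J$, and $\omega_i\ne0$ because $\ell_i\ne0$ and $\tilde\ell_i$ are rational.

Theorem 2.1 differs from Theorem 2.1 of Ref. 1 in two main respects.

First, the direction of negative curvature in Refs. 1–3 is found by solving a linear system in the active gradients, and its curvature is estimated using bounded multipliers. Both steps use MPCC-LICQ. Lemma 2.1 instead supplies variations along which the active constraints vanish identically, so their multipliers drop out of (11).

Second, the theorem covers stationary points of every index. Lämmel and Shikhman (Ref. 14, Theorem 1) prove an index inequality of this type for the Scholtes regularization, assuming nondegeneracy, which includes MPCC-LICQ.

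The price is a special penalty function and subanalytic constraints. When these are not available, the argument of Ref. 1 still gives a bound, with the corank added.

**Proposition 2.1** Let $\psi=\sum_i\varphi_i$, where each $\varphi_i$ is $C^2$ and satisfies Conditions A, B, C and C′. For $\rho^k\uparrow\infty$, let $z^k$ be stationary points of (2) of index at most $s$, converging to a feasible point $\bar z$ of (1). If MPCC-MFCQ holds at $\bar z$ and the corank is $r$, then $\bar z$ is M$_{r+s}$-stationary.

**Proof.** Define $\gamma^k,\nu^k$ as in Step 6, without modification. Conditions A and B give $\gamma_i^k\nu_i^k\ge0$. They also show that both numbers can be negative only if $G_i(z^k),H_i(z^k)>0$.

By A and C(a), $|\gamma_i^k|\le o(1)|\nu_i^k|$ for $i\notin I_G$, and symmetrically for $i\notin I_H$. If $\zeta^k=(\lambda^k,\mu^k,\gamma^k,\nu^k)$ were unbounded, normalizing and passing to a limit would contradict MPCC-MFCQ. So we may assume $\zeta^k\to\bar\zeta\in\mathcal M_m$, with $\nabla_zL(\bar z;\bar\zeta)=0$.

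Let $J=\{i:\bar\gamma_i<0,\ \bar\nu_i<0\}$. For $i\in J$, let $e_i^k=\rho^kv$, with $v$ as in C(b). These vectors are bounded, and $\rho^k(e_i^k)^T\nabla^2\varphi_i\,e_i^k\to-\infty$.

By MPCC-MFCQ, we obtain a basis of the span of the active family by removing $r$ gradients of $g$. For $\tau\in\mathbb R^J$, let $d_k(\tau)$ be the least norm vector satisfying

$$\big(\nabla G_i(z^k)^Td,\ \nabla H_i(z^k)^Td\big)=\tau_ie_i^k\qquad(i\in J)$$

and orthogonal to the other basis gradients, evaluated at $z^k$. These linear maps are uniformly bounded. Imposing orthogonality to the $r$ removed gradients at $z^k$ leaves a subspace of $\tau$ of dimension at least $|J|-r$, which $d_k$ maps into the critical subspace.

On $d_k(\tau)$, the Hessian of $L_{\rho^k}$ is the sum of the bounded form $\nabla^2_{zz}L(z^k;\zeta^k)$ and one term for each pair.

- A biactive pair outside $J$ contributes zero.
- A pair with $G_i(\bar z)>0$ contributes $\rho^k(\varphi_i)_{xx}(\nabla G_i^Td)^2$. This is zero if $H_i(z^k)=0$. Otherwise it is at most $C|\tau|^2$, by C′ and the boundedness of $\nu_i^k$. Pairs with $H_i(\bar z)>0$ are treated in the same way.
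- The pairs in $J$ contribute at most $-K_k|\tau|^2$ in total, where $K_k\to\infty$.

Hence $|J|-r\le s$. $\square$

With $r=s=0$, this recovers the M-stationarity conclusion of Ref. 1 for the penalty (6) and arbitrary $C^2$ data. For the standard penalty, the bound $r+s$ is attained by combining $r$ copies of Example 2.1 with $s$ copies of $\min\{-x-y:x,y\ge0,\ xy=0\}$.

## 3 Multipliers and the Role of the Assumptions

### 3.1 Error Bounds That Ensure Bounded Multipliers

The following lemma completes the proof of Theorem 2.1(ii). The first part of its proof is the standard passage from an error bound to a multiplier bound.

**Lemma 3.1** In the notation of the proof of Theorem 2.1, assume (3) and (13). Then $p^k,q^k$ are bounded, and the KKT multipliers at $z^k$ can be chosen bounded.

**Proof.** Let $M_k=\max_i\max\{p_i^k,q_i^k\}$, and put

$$v^k=-\nabla f(z^k)-\sum_ip_i^k\nabla G_i(z^k)-\sum_iq_i^k\nabla H_i(z^k).$$

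The KKT conditions imply $(v^k)^T(z-z^k)\le o(|z-z^k|)$ for $z\in\mathcal F^0$. Project $z^k+\theta d$ onto $\mathcal F^0$, use (3) with $I=I'=\emptyset$, and let $\theta\downarrow0$. For large $k$, this gives

$$(v^k)^Td\le\kappa|v^k|\operatorname{res}'(z^k;d)\qquad\text{for all }d.$$

The directional derivative on the right is the support function of the polytope of vectors

$$\nabla g(z^k)^T\lambda+\nabla h(z^k)^T\mu-\nabla G(z^k)^T\xi-\nabla H(z^k)^T\eta,$$

where all coefficients have modulus at most one, and $\lambda,\xi,\eta$ are nonnegative and vanish on inactive constraints. Hence there are KKT multipliers with entries bounded by $\kappa|v^k|\le C(1+M_k)$. Taylor's formula then gives

$$(v^k)^T(z-z^k)\le C(1+M_k)|z-z^k|^2\qquad\text{for }z\in\mathcal F^0\text{ near }\bar z. \tag{18}$$

It remains to bound $M_k$. Suppose that $M_k\to\infty$ and $(p^k,q^k)/M_k\to(\bar p,\bar q)\ne0$ along a subsequence. Put $I=\{i:\bar p_i>0\}$ and $I'=\{i:\bar q_i>0\}$. By (13), $I\subset I_G$ and $I'\subset I_H$. These indices belong to $P$, so

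$$\delta_k=\sum_{i\in I}G_i(z^k)+\sum_{i\in I'}H_i(z^k)$$

is positive and tends to zero.

By (3), there is $d^k$ with $z^k+d^k\in\mathcal F_{I,I'}$ and $|d^k|\le\kappa\delta_k$. For $i\in I$, we have $\nabla G_i(z^k)^Td^k=-G_i(z^k)+O(\delta_k^2)$, and similarly for $H_i$ with $i\in I'$. All other coefficients in $v^k$ are $o(M_k)$. Therefore

$$(v^k)^Td^k\ge(c-o(1))M_k\delta_k,$$

where $c$ is the smallest positive entry of $(\bar p,\bar q)$. This contradicts (18). $\square$

### 3.2 Limits of the Penalty Framework

The next result applies to every penalty function satisfying Conditions A and B. Part (i) shows that subanalyticity of the constraints cannot be dropped from Theorem 2.1. Part (ii) shows that (6) cannot be replaced by a subanalytic function. Part (iii) shows that strong stationarity needs an additional hypothesis, even for affine data.

**Proposition 3.1** Let $m=1$, and let $\psi=\varphi$ be $C^2$ and satisfy Conditions A and B. In each case below, there exist an MPCC with a linear objective, a feasible point $\bar z$ satisfying MPCC-MFCQ, and stationary local minimizers $z^k\to\bar z$ of (2) satisfying WSONC, with $\rho^k\uparrow\infty$, that have the stated properties.

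(i) For every $\varphi$: the constraints are $C^\infty$, and $\bar z$ is not M-stationary.

(ii) For every $\varphi$ that is subanalytic near the origin: the constraints are analytic near $\bar z$, and $\bar z$ is not M-stationary.

(iii) For every $\varphi$: the constraints are affine, and the objective decreases along a feasible ray from $\bar z$.

**Proof.** Condition A gives $\nabla\varphi(0)=0$. The set $\Gamma=\{(x,y):x,y>0,\ \varphi_x=\varphi_y\}$ contains a maximizer of $\varphi$ on each segment $x+y=\delta$, $x,y\ge0$, with $\delta>0$. So the origin lies in its closure.

For (i) and (ii), we use

$$\min\ -x-y+t\quad\text{s.t.}\quad\pm c_1(x,w)\le t,\quad\pm c_2(y,w)\le t,\quad x,y\ge0,\quad xy=0,$$

where $c_1,c_2$ and their gradients vanish at the origin. MPCC-MFCQ holds there, and every multiplier has $\gamma=\nu=-1$. So the origin is not M-stationary. If each of the four constraints involving $t$ is given the multiplier $1/4$, and $\xi=\eta=0$, the Lagrangian of (2) is

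$$Q_\rho(x,y)=-x-y+\rho\varphi(x,y).$$

(i) Take $(x_k,y_k)\in\Gamma$ tending to zero, with $\rho^k=1/\varphi_x(x_k,y_k)$ increasing. Then $\nabla Q_{\rho^k}(x_k,y_k)=0$. Choose $C^\infty$ functions $\chi_k\ge0$, with $C^k$ norm at most $2^{-k}$, whose compact supports are disjoint subsets of $(0,1)$ shrinking to zero. Choose $w_k$ with $\chi_k(w_k)>0$, and put

$$c_1=\sum_k\chi_k(w)(x-x_k),\qquad c_2=\sum_k\chi_k(w)(y-y_k).$$

These functions are $C^\infty$, and $z^k=(x_k,y_k,w_k,0)$ is stationary. The critical subspace is the $w$-axis, so WSONC holds.

Near $z^k$, feasibility forces $t\ge\chi_k(w)\max\{|x-x_k|,|y-y_k|\}$, whereas $Q_{\rho^k}$ changes only to second order. So $z^k$ is a local minimizer.

(ii) Now $\Gamma$ is subanalytic near the origin. The curve selection lemma (Ref. 19) gives an analytic arc $(\hat x(w),\hat y(w))$ that starts at the origin and lies in $\Gamma$ for $0<w\le\delta$. Shrink $\delta$ so that $\hat x'+\hat y'>0$ on this interval. Near the origin, put

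$$c_1=w\,(x-\hat x(w)),\qquad c_2=w\,(y-\hat y(w)).$$

Let $w_\rho$ minimize $Q_\rho(\hat x(w),\hat y(w))$ on $[0,\delta]$. The minimum is negative because $\nabla\varphi(0)=0$. Hence $w_\rho>0$, and $\rho\varphi$ is bounded at these points, so $w_\rho\to0$.

For large $\rho$, the first order condition reads $(\rho\varphi_x-1)(\hat x'+\hat y')=0$, so $\nabla Q_\rho=0$. Thus $(\hat x(w_\rho),\hat y(w_\rho),w_\rho,0)$ is stationary. Its critical subspace is spanned by $(\hat x',\hat y',1,0)$, and the second order condition for $w_\rho$ is WSONC.

Near this point, feasibility forces $t\ge w\max\{|x-\hat x(w)|,|y-\hat y(w)|\}$. This dominates $|Q_\rho(x,y)-Q_\rho(\hat x(w),\hat y(w))|$, because $\nabla Q_\rho$ is small there. So the point is a local minimizer.

(iii) Let $\theta_\rho$ minimize $-\theta+\rho\varphi(\theta,\theta)$ on $[0,1]$. As in (ii), $0<\theta_\rho\to0$, and $\rho(\varphi_x+\varphi_y)=1$ at $(\theta_\rho,\theta_\rho)$ for large $\rho$. After exchanging $x$ and $y$ if necessary, $\sigma=\rho\varphi_x-1/2$ lies in $[0,1/2)$ along a sequence $\rho^k\uparrow\infty$. Consider

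$$\min\ -(x+y)/2+t\quad\text{s.t.}\quad(x-y)/4\le t,\quad y-x\le t,\quad x,y\ge0,\quad xy=0.$$

The point $(\theta_\rho,\theta_\rho,0)$ is stationary for (2), with multipliers $4(1-\sigma)/5$ and $(1+4\sigma)/5$. Its critical subspace is spanned by $(1,1,0)$, so WSONC holds by the choice of $\theta_\rho$.

Put $e=x-y$. At nearby feasible points, the penalized objective exceeds its value at $((x+y)/2,(x+y)/2,0)$ by at least

$$\sigma e+\max\{e/4,-e\}-o(1)|e|\ \ge\ \big(\tfrac14-o(1)\big)|e|.$$

So the point is a local minimizer. MPCC-MFCQ holds at the origin, and the objective decreases along the feasible ray spanned by $(1,0,1/4)$. $\square$

## References

1. HU, X. M., and RALPH, D., *Convergence of a Penalty Method for Mathematical Programming with Complementarity Constraints*, Journal of Optimization Theory and Applications, Vol. 123, pp. 365–390, 2004.

2. FUKUSHIMA, M., and PANG, J. S., *Convergence of a Smoothing Continuation Method for Mathematical Programs with Complementarity Constraints*, Ill-Posed Variational Problems and Regularization Techniques, Springer, pp. 99–110, 2000.

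3. SCHOLTES, S., *Convergence Properties of a Regularization Scheme for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 11, pp. 918–936, 2001.

4. ANITESCU, M., TSENG, P., and WRIGHT, S. J., *Elastic-Mode Algorithms for Mathematical Programs with Equilibrium Constraints: Global Convergence and Stationarity Properties*, Mathematical Programming, Vol. 110, pp. 337–371, 2007.

5. ANDREANI, R., SECCHIN, L. D., and SILVA, P. J. S., *Convergence Properties of a Second Order Augmented Lagrangian Method for Mathematical Programs with Complementarity Constraints*, SIAM Journal on Optimization, Vol. 28, pp. 2574–2600, 2018.

6. LIN, K., and OHTSUKA, T., *A Gap Penalty Reformulation for Mathematical Programming with Complementarity Constraints: Convergence Analysis*, arXiv:2503.05181, 2025.

7. ANDREANI, R., HAESER, G., SECCHIN, L. D., and SILVA, P. J. S., *New Sequential Optimality Conditions for Mathematical Programs with Complementarity Constraints and Algorithmic Consequences*, SIAM Journal on Optimization, Vol. 29, pp. 3201–3230, 2019.

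8. WANG, J., THEMELIS, A., and PATRINOS, P., *A Smoothed Augmented Lagrangian Method for Mathematical Programs with Vertical Complementarity Constraints*, arXiv:2610.18048, 2026.

9. KANZOW, C., and SCHWARTZ, A., *A New Regularization Method for Mathematical Programs with Complementarity Constraints with Strong Convergence Properties*, SIAM Journal on Optimization, Vol. 23, pp. 770–798, 2013.

10. RAMOS, A., *Mathematical Programs with Equilibrium Constraints: A Sequential Optimality Condition, New Constraint Qualifications and Algorithmic Consequences*, Optimization Methods and Software, Vol. 36, pp. 45–81, 2021.

11. JIA, X., KANZOW, C., MEHLITZ, P., and WACHSMUTH, G., *An Augmented Lagrangian Method for Optimization Problems with Structured Geometric Constraints*, Mathematical Programming, Vol. 199, pp. 1365–1415, 2023.

12. NURKANOVIĆ, A., and LEYFFER, S., *A Globally Convergent Method for Computing B-Stationary Points of Mathematical Programs with Equilibrium Constraints*, Preprint, 2025.

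13. BIRGIN, E. G., and MARTÍNEZ, J. M., *Augmented Lagrangian Methods with Telescopic Subproblems for MPCCs and Cardinality Constraints with General Constraints: Constraint-Preserving Swaps and B-Stationarity*, arXiv:2611.08404, 2026.

14. LÄMMEL, S., and SHIKHMAN, V., *On Stability of the Scholtes Regularization for Mathematical Programs with Complementarity Constraints*, arXiv:2501.07383, 2025.

15. SCHEEL, H., and SCHOLTES, S., *Mathematical Programs with Complementarity Constraints: Stationarity, Optimality, and Sensitivity*, Mathematics of Operations Research, Vol. 25, pp. 1–22, 2000.

16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.

17. ROBINSON, S. M., *Stability Theory for Systems of Inequalities, Part II: Differentiable Nonlinear Systems*, SIAM Journal on Numerical Analysis, Vol. 13, pp. 497–513, 1976.

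18. BERTSEKAS, D. P., *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, New York, NY, 1982.

19. VAN DEN DRIES, L., and MILLER, C., *Geometric Categories and O-Minimal Structures*, Duke Mathematical Journal, Vol. 84, pp. 497–540, 1996.

20. BIERSTONE, E., and MILMAN, P. D., *Semianalytic and Subanalytic Sets*, Publications Mathématiques de l'IHÉS, Vol. 67, pp. 5–42, 1988.

21. ALESSANDRINI, D., *Logarithmic Limit Sets of Real Semi-Algebraic Sets*, Advances in Geometry, Vol. 13, pp. 155–190, 2013.
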